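# Square-Root Dependence on the Dimension under Low Inherent Bellman Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regret minimization in episodic MDPs with linear action-value functions and inherent Bellman error $\mathcal I$. With $d$ features per timestep, horizon $H$ and $K$ episodes, the best known guarantee is the $\widetilde O(Hd\sqrt K+H\sqrt d\,\mathcal IK)$ bound of Zanette et al. (2020). The lower bound that matches its first term uses infinitely many actions. We show that with $A$ actions per state, and starting states fixed in advance, the regret can be reduced to
$$\widetilde O\big(H\sqrt{dK\ln A}+H^3d^3+H\sqrt d\,\mathcal IK\big).$$
The algorithm also satisfies the earlier bound, and it is not told $\mathcal I$. The state space is arbitrary and the transitions need not have low rank. A new lower bound shows that for $\mathcal I=0$ and large $K$ the minimax regret is $\widetilde\Theta(H\sqrt{dK\min\{d,\ln A\}})$. The result is statistical: the algorithm is not computationally efficient.

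## 1 Introduction

In the two best understood exploration problems, regret grows with the square root of the number of parameters. It scales as $\sqrt{SAK}$ in tabular MDPs (Azar et al., 2017), and as $\sqrt{dK}$, up to logarithms, in linear contextual bandits with finitely many arms (Auer, 2002; Chu et al., 2011). Both are special cases of reinforcement learning with low inherent Bellman error. Yet the general theory for that setting gives only $d\sqrt K$.

**Linear value functions.** Zanette et al. (2020) introduced ELEANOR and proved the regret bound $\widetilde O(\sum_t d_t\sqrt K+\sum_t\sqrt{d_t}\,\mathcal IK)$, where $d_t$ is the dimension at timestep $t$. Jin et al. (2021) obtained the same rate for $\mathcal I=0$ within a nonlinear framework. Model selection has been used to handle unknown $\mathcal I$ (Cutkosky et al., 2021). Recent work on the setting concerns computation (Golowich & Moitra, 2024; Mhammedi et al., 2026; Fan, 2026).

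For the smaller class of low-rank MDPs (Jin et al., 2020), variance-aware methods improve the dependence on the horizon (Agarwal et al., 2023; He et al., 2023; Zhao et al., 2026). Vial et al. (2022) brought Auer's finite-arm technique to that class and obtained adaptivity to misspecification, with regret of order $d^{3/2}$. To our knowledge, every published regret bound under low inherent Bellman error is at least linear in $d$, even with two actions.

**Exploration with finitely many actions.** We propose *Held-out Elimination by Sparse TEsts of the Residuals* (HESTER). It improves the leading term of ELEANOR by a factor $\sqrt{d/\ln A}$, with no loss in the horizon or in the approximation term. We prove that the new leading term is optimal in $d$, $H$, $A$ and $K$.

**Core ideas.** A confidence ellipsoid has radius $\sqrt d$ because it controls all directions. A bandit algorithm avoids this cost by controlling only the $A$ directions of the current context. In an MDP, the relevant directions belong to states that the learner has not seen, and bonuses cannot be attached to those states without breaking linearity.

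HESTER looks instead for a list of roughly $A^H$ directions that distinguishes all pairs of candidate parameters with different initial values. If it finds one, it tests those directions on held-out data. If it fails, a random undistinguished pair gives a policy that explores. An extrapolation argument then turns accurate initial values into good policies.

Several ingredients are borrowed:

- accuracy levels with separate data (Auer, 2002), and their robustness to misspecification (Takemura et al., 2021);
- global constraints in parameter space (Zanette et al., 2020);
- uncertainty weights (He et al., 2022);
- variance reduction around a reference value function (Azar et al., 2017; Zhang et al., 2020);
- the change of measure to the uniform policy (Kearns et al., 1999);
- greedy covering (Lovász, 1975), applied to pairs of hypotheses in the spirit of Dasgupta (2005).

## 2 Notation

The MDP has horizon $H$, a measurable state space, transition kernels $p_t$, and random rewards $R_t(s,a)$ with means $r_t(s,a)$. Each state has at most $A$ actions, where $2\le A\le\infty$. If $A=\infty$, we assume that maxima over actions are attained measurably.

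The values of a policy $\pi$ are $Q_t^\pi,V_t^\pi$, and the optimal values are $Q_t^\star,V_t^\star$. We write $P_tV(s,a)=\mathbb E_{s'\sim p_t(s,a)}V(s')$ and $\mathcal T_tQ=r_t+P_t\max_{a'}Q(\cdot,a')$.

In episode $k$ the learner sees $s_{1k}$, plays $\pi_k$, and observes $(s_{tk},a_{tk},r_{tk})_{t\le H}$. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K(V_1^\star-V_1^{\pi_k})(s_{1k}).$$
The starting states are *oblivious* if their sequence is fixed, or drawn, before the interaction. This includes a fixed starting state and i.i.d. starting states. The notation $\widetilde O$ hides polylogarithmic factors in the dimensions, $H$, $K$ and $1/\delta$, but nothing that depends on $A$.

## 3 Linear Value Function Framework

The learner knows feature maps $\phi_t(s,a)\in\mathbb R^{d_t}$. Put
$$\tilde d=\sum_t d_t,\qquad \kappa=\sum_t\sqrt{d_t},\qquad L=H(1+\ln A).$$
A parameter $\theta=(\theta_1,\dots,\theta_H)\in\mathbb R^{\tilde d}$ defines $Q_t(\theta)=\phi_t^\top\theta_t$, $V_t(\theta)=\max_aQ_t(\theta)(\cdot,a)$, and a deterministic greedy policy $\pi_\theta$. Values at timestep $H+1$ are zero. We measure parameters by their range:
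$$|\theta_t|=\|\phi_t^\top\theta_t\|_\infty,\qquad |\theta|=\max_t|\theta_t|,\qquad \mathcal B_t=\{\theta_t:|\theta_t|\le1\}.$$

**Definition 1 (Inherent Bellman error).**
$$\mathcal I=\max_t\ \sup_{\theta_{t+1}\in\mathcal B_{t+1}}\ \inf_{\theta_t\in\mathbb R^{d_t}}\big\|\phi_t^\top\theta_t-\mathcal T_t(\phi_{t+1}^\top\theta_{t+1})\big\|_\infty .$$

Zanette et al. (2020) use the sets $\{|\theta_t|\le D\}$, suggest $D=1$, and restrict the infimum to these sets as well. For every $D\ge1$ their error is at least ours. They also allow other shapes of parameter set, which we do not treat. Low-rank MDPs have $\mathcal I=0$.

## 4 Algorithm

Let $K\ge2$, $\delta\in(0,1)$, and $\Lambda=\lceil c_0\ln(2\tilde dK/\delta)\rceil$, where $c_0$ is a large absolute constant. Candidates come from the finite set
$$\mathcal N=\{\theta\in\mathbb G:|\theta|\le4\},\qquad \mathbb G=(2K\tilde d^{1/2})^{-1}\mathbb Z^{\tilde d}.$$
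Set $M=200HKA^H$. There are $J=\lceil\log_2K\rceil$ levels, with parameters
$$\epsilon_\ell=2^{-\ell},\qquad m_\ell=\min\{\tilde d,\lceil L+\tilde d^2\epsilon_\ell\rceil\},\qquad n_\ell=\Lambda^{12}\tilde d\,m_\ell/\epsilon_\ell^2,$$
$$\alpha_\ell=(\tilde d/n_\ell)^{1/2},\qquad \rho_\ell=(\tilde d\,m_\ell)^{1/2}/\kappa,\qquad b_\ell=4-8\ell/\Lambda .$$
We omit $\ell$ when the level is clear.

**Estimates.** Each level keeps two sets of past episodes, a *design set* $\mathcal D$ and a *held-out set* $\mathcal H$. With $\phi_{ti}=\phi_t(s_{ti},a_{ti})$, let
$$\Sigma_t=\tilde d^{-1}I+\sum_{i\in\mathcal D}w_{ti}\phi_{ti}\phi_{ti}^\top,\qquad \Sigma=\mathrm{diag}(\Sigma_1,\dots,\Sigma_H).$$
For an episode $i$ in either set, $w_{ti}=\min\{1,\alpha/\|\phi_{ti}\|_{\Sigma_t^{-1}}\}$, computed with the matrix at the start of episode $i$. The temporal differences of $\theta$ are
$$y_{ti}(\theta)=\phi_{ti}^\top\theta_t-r_{ti}-V_{t+1}(\theta)(s_{t+1,i}).$$
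They give two estimates of its Bellman residual:
$$W_t^{\mathcal X}(\theta)=\Sigma_t^{-1}\sum_{i\in\mathcal X}w_{ti}\phi_{ti}y_{ti}(\theta),\qquad\mathcal X\in\{\mathcal D,\mathcal H\}.$$
Dropping the index $t$ means stacking over timesteps. The *width* of a direction $u\in\mathbb R^{\tilde d}$ is
$$N(u)=\sqrt m\,\|u\|_{\Sigma^{-1}}+\rho\sum_t\|u_t\|_{\Sigma_t^{-1}}.$$
We write $\bar N(u)$ for the same expression with $\tilde d^{1/2}$ in place of $\sqrt m$.

**Definition 2 (Scores and separation).** The *global score* and the *directional score along* $u\neq 0$ are the functions
$$\theta\mapsto\sup_{u'\ne0}\frac{|u'^\top W^{\mathcal D}(\theta)|}{\Lambda^2\bar N(u')}\qquad\text{and}\qquad\theta\mapsto\frac{|u^\top W^{\mathcal H}(\theta)|}{\Lambda^3N(u)}.$$
A recorded score is kept forever and is not changed by later data. A direction $u$ *separates* the pair $(\theta,\theta')$ if
$$u^\top\big(W^{\mathcal D}(\theta)-W^{\mathcal D}(\theta')\big)>\Lambda^4N(u).$$

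**Algorithm 1 (HESTER).** In episode $k$, observe $s_{1k}$. For $\ell=1,\dots,J$:

1. Record the global score of level $\ell$. Let $\Theta_{\ell k}$ be the set of $\theta\in\mathcal N$ for which $|\theta|$, all recorded global scores of levels $\le\ell$, and all recorded directional scores of levels $<\ell$ are at most $b_\ell$.
2. Set $U_{\ell k}=\emptyset$ and
$$\mathcal P=\{(\theta,\theta')\in\Theta_{\ell k}^2:V_1(\theta)(s_{1k})-V_1(\theta')(s_{1k})>\epsilon_\ell\}.$$
While some $u$ separates more than $|\mathcal P|/M$ pairs of $\mathcal P$, add $u$ to $U_{\ell k}$ and delete those pairs.
3. If $\mathcal P\ne\emptyset$, draw $(\theta,\theta')$ uniformly from $\mathcal P$ and play $\pi_\theta$. An independent fair coin puts the episode in $\mathcal D$ or $\mathcal H$ of this level. The episode is *assigned* to level $\ell$ and ends.
4. Otherwise the episode *passes* level $\ell$. Record the directional score along each $u\in U_{\ell k}$. Let $\Theta^+_{\ell k}$ be the set of $\theta\in\mathcal N$ for which $|\theta|$ and all recorded scores of levels $\le\ell$ are at most $b_{\ell+1}$.

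If the episode passes all levels, play $\pi_\theta$ for some $\theta$ in the last nonempty $\Theta^+_{\ell k}$, or any policy if all are empty.

Separation is a strict inequality, so step 2 can always take the first suitable $u$ in a fixed enumeration of $\mathbb Q^{\tilde d}$.

## 5 Main Result: Regret Upper Bound

**Assumption 1.** For all $t,s,a$:

- $|Q_t^\pi(s,a)|\le1$ for every policy $\pi$;
- $\|\phi_t(s,a)\|_2\le1$;
- $R_t(s,a)-r_t(s,a)$ is 1-subgaussian;
- $\|\theta_t\|_2\le\sqrt{d_t}$ for every $\theta_t\in\mathcal B_t$.

These conditions follow from the main assumption of Zanette et al. (2020) for any $D\ge1$.

**Theorem 1 (Main Result).** *Let Assumption 1 hold and let the starting states be oblivious. With probability at least $1-\delta$, HESTER satisfies*
$$\mathrm{Regret}(K)=\widetilde O\bigg(\min\Big\{\sqrt{\tilde d\,HK\ln A}+\tilde d^{\,3},\ \ \tilde d\sqrt K\Big\}+\sum_{t=1}^H\sqrt{d_t}\,\mathcal IK\bigg).$$
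*If HESTER is run with $A=\infty$, the bound with the second entry of the minimum also holds for adaptively chosen starting states.*

The second entry is the rate of ELEANOR. When all $d_t=d$ and $\ln A\ll d$, the first entry is smaller as soon as $K\gg(Hd)^4$. For $K\ge H^4d^5$ it is of order $H\sqrt{dK\ln A}$.

**Low-rank MDPs.** For low-rank MDPs with rewards in $[0,1/H]$, the best published leading term that we know is $d\sqrt{HK}$ (Agarwal et al., 2023; He et al., 2023; Zhao et al., 2026). Ours is smaller when $d\gg H\ln A$. Assumption 1 allows noise of unit size at every timestep, so their saving of $\sqrt H$ is not available in our setting, as Theorem 2 shows.

## 6 Contextual Misspecified Linear Bandits

For $H=1$, Theorem 1 gives $\widetilde O(\sqrt{dK\ln A}+d^3+\sqrt d\,\mathcal IK)$. Apart from the term $d^3$, this is the guarantee of Takemura et al. (2021), so the new content of the theorem lies in $H>1$. The $\sqrt{dK}$ bandit bounds likewise assume oblivious contexts. See Jin (2026) for adaptive contexts.

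## 7 Lower Bounds

**Theorem 2 (Lower Bound with $A$ Actions).** *Let $d,A\ge2$, $q=\min\{\lfloor\log_2A\rfloor,d-1\}$ and $K\ge H^2dq$. There is a class of MDPs with at most $A$ actions, common features of dimension at most $d$, i.i.d. starting states and $\mathcal I=0$, all satisfying Assumption 1, on which every algorithm has worst-case expected regret at least $\frac16H\sqrt{dqK}$.*

Hence, for $\mathcal I=0$ and $K\ge H^4d^5$, the minimax regret is $\widetilde\Theta(H\sqrt{dK\min\{d,\ln A\}})$.

One might try to prove Theorem 1 by charging each timestep the regret of an $A$-armed bandit. The next result shows that a single timestep can cost much more.

**Proposition 1 (One Noisy Timestep).** *Let $d\ge2$, $q=\min\{H,d-1\}$ and $K\ge dq$. There is a class as in Theorem 2, with two actions, known deterministic transitions and rewards at only one timestep, on which every algorithm has worst-case expected regret at least $\frac18\sqrt{dqK}$.*

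Thus one timestep can behave like a bandit with $2^H$ arms. HESTER tests all timesteps jointly, so it pays for this effect only once.

**Approximation error.** Zanette et al. (2020), building on bandit lower bounds, show that the term $\sum_t\sqrt{d_t}\,\mathcal IK$ cannot be improved in general. That part of their construction uses only $O(K)$ actions. We make no optimality claim for this term when $A$ is very small.

## 8 Proof Overview

Take $\mathcal I=0$ and ignore logarithms. The Bellman residual of $\theta$ is then linear, with coefficient vector $W(\theta)$, and the optimal parameter $\theta^\star$ has $W(\theta^\star)=0$. Full proofs are in the appendix.

### 8.1 Cancellation of errors

The error of $W^{\mathcal D}(\theta)$ has $\Sigma$-norm about $\tilde d^{1/2}$, but most of it is common to all candidates. At accuracy $\epsilon$, differences between candidates are estimated with error only $\tilde d\sqrt\epsilon$. The directions in $U_{\ell k}$ are independent of the held-out noise, and their number has logarithm about $L$. Along them, $W^{\mathcal H}$ therefore has error $\sqrt L+\tilde d\sqrt\epsilon$. This explains the choice of $m_\ell$.

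### 8.2 Exploration and elimination

Suppose that pairs remain after step 2. The stacked features of any fixed trajectory separate at most a fraction $1/M$ of them. No policy makes a trajectory more than $A^H$ times as likely as the uniform policy does. So the trajectory of $\pi_\theta$ rarely separates the sampled pair, although the two values differ by $\epsilon$. Its expected width must then be about $\epsilon$ or more, which can happen only $n_\ell$ times.

Suppose instead that no pair remains. Then all candidates that survive the tests have nearly the same initial value. For such a $\theta$, there is a parameter whose residual is a slightly larger multiple of $W(\theta)$, and it survives with slightly larger thresholds. If $\pi_\theta$ were poor, this parameter would have a noticeably larger initial value. Hence $\pi_\theta$ is good.

### 8.3 Regret bound

Level $\ell$ receives at most about $\tilde d(L+\tilde d^2\epsilon_\ell)/\epsilon_\ell^2$ episodes, each with regret about $\epsilon_\ell$. Summing over levels gives $(\tilde dLK)^{1/2}+\tilde d^3$.

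## 9 Conclusion

With finitely many actions, low inherent Bellman error permits the same square-root dependence on the dimension as tabular MDPs and finite-armed bandits. Three questions remain open: whether the term $\tilde d^3$ can be removed, whether a further $\sqrt H$ can be saved when rewards are nonnegative with bounded sum, and whether the rate is attainable in polynomial time.

## A Symbols

The symbol $\lesssim$ hides absolute constants that do not depend on $c_0$. We take $c_0$ large enough that all these constants are at most $\sqrt\Lambda$ and that $b_{J+1}\ge2$. Put
$$\gamma=1/\Lambda,\qquad \bar{\mathcal I}=7\mathcal I+1/K.$$

Let $\ell^\star$ be the largest level with $\epsilon_\ell\ge\Lambda^6\kappa\bar{\mathcal I}$. If there is none, then $\mathrm{Regret}(K)\le2K\le4\Lambda^6\kappa\bar{\mathcal I}K$, and Theorem 1 follows. We therefore assume that $\ell^\star$ exists.

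We have $\max\{H,\tilde d^{1/2}\}\le\kappa\le\tilde d$. At every level $\ell\le\ell^\star$, the definitions give $H\le m\le\tilde d$, $\epsilon\ge1/(2K)$, and
$$n\epsilon\ge\Lambda^{12}\tilde d^2,\qquad \alpha^2\le\frac{\epsilon}{\Lambda^{12}\tilde d},\qquad (n\tilde dm)^{1/2}=\frac{n\epsilon}{\Lambda^6},\qquad \bar{\mathcal I}\sqrt n\le\rho,\qquad H\bar{\mathcal I}\le\frac{\epsilon}{\Lambda^6}.\tag{1}$$

Whenever the sets are defined and $i\le k$,
$$\Theta_{\ell+1,k}\subseteq\Theta^+_{\ell k}\subseteq\Theta_{\ell k}\subseteq\Theta_{\ell i}.\tag{2}$$

A level is *coarse* if $m=\tilde d$, and *fine* otherwise.

- At a coarse level $N=\bar N$. Global scores on $\Theta_{\ell k}$ are at most 4, so no direction separates a pair from $\Theta_{\ell k}$, and $U_{\ell k}=\emptyset$.
- At a fine level $A<\infty$ and $m\ge L+\tilde d^2\epsilon$. Each iteration of step 2 multiplies $|\mathcal P|$ by at most $1-1/M$, so $|U_{\ell k}|\le1+2M\ln|\mathcal N|$.

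Rounding to $\mathbb G$ moves a vector by at most $1/(4K)$ in Euclidean norm. Both $\mathcal N$ and $\mathcal V=\{v\in\mathbb G:\|v\|_2^2\le\tilde d\}$ have at most $(1+16K\tilde d)^{\tilde d}$ elements.

## B On the Inherent Bellman Error

### B.1 Linearized residuals and the best approximant

Positive homogeneity of the maximum gives $\mathcal T_tQ=4\mathcal T_t(Q/4)-3\mathcal T_t0$. Hence, for each $\theta_{t+1}$ with $|\theta_{t+1}|\le4$, we can fix a grid point $\mathring\theta_t(\theta_{t+1})$ such that
$$\|\phi_t^\top\mathring\theta_t(\theta_{t+1})-\mathcal T_t(\phi_{t+1}^\top\theta_{t+1})\|_\infty\le\bar{\mathcal I}.$$
For $\theta\in\mathcal N$, define $W_t(\theta)=\theta_t-\mathring\theta_t(\theta_{t+1})$. The Bellman residual then satisfies
$$\mathcal E_t(\theta):=Q_t(\theta)-\mathcal T_tQ_{t+1}(\theta)=\phi_t^\top W_t(\theta)+\Delta_t(\theta),\qquad\|\Delta_t(\theta)\|_\infty\le\bar{\mathcal I}.\tag{3}$$
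Since $|r_t|=|Q_t^\pi-P_tV^\pi_{t+1}|\le2$, we have $|W_t(\theta)|\le11$ and $\|W(\theta)\|_2\le11\tilde d^{1/2}$.

Define $\theta^\star$ backwards by $\theta_t^\star=\mathring\theta_t(\theta^\star_{t+1})$. The operator $\mathcal T_t$ is nonexpansive, so by induction
$$\|Q_t(\theta^\star)-Q_t^\star\|_\infty\le(H-t+1)\bar{\mathcal I}.\tag{4}$$
Thus the recursion is well defined, $|\theta^\star|\le2$, $\theta^\star\in\mathcal N$, and $W(\theta^\star)=0$.

Let $g_t(\theta)(s,a)=V_t(\theta)(s)-Q_t(\theta)(s,a)\ge0$. Then $V_t(\theta)=g_t(\theta)+\mathcal E_t(\theta)+r_t+P_tV_{t+1}(\theta)$. Telescoping gives, for every policy $\pi$,
$$(V_1(\theta)-V_1^\pi)(s_1)=\mathbb E_\pi\sum_t\big(\mathcal E_t(\theta)+g_t(\theta)\big)(s_t,a_t).\tag{5}$$

### B.2 Two structural lemmas

Along a trajectory, put $\zeta_t(\theta)=y_t(\theta)-y_t(\theta^\star)$. The reward cancels in this difference, and $|\zeta_t(\theta)|\le12$.

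**Lemma 1 (Second Moment).** *For every $\theta\in\mathcal N$, policy $\pi$ and starting state $s_1$,*
$$\mathbb E_\pi\sum_t\zeta_t(\theta)^2\lesssim\big(V_1(\theta)+V_1(\theta^\star)-2V_1^\pi\big)(s_1)+2\,\mathbb E_\pi\sum_t|\phi_t^\top W_t(\theta)|+4H\bar{\mathcal I}.$$

*Proof.* Let $f_t=V_t(\theta)-V_t(\theta^\star)$, so that $|f_t|\le6$. Given $(s_t,a_t)$, the variable $\zeta_t(\theta)$ has mean $\mathcal E_t(\theta)-\mathcal E_t(\theta^\star)$ and variance $P_tf_{t+1}^2-(P_tf_{t+1})^2$.

The squared mean is at most $12(|\mathcal E_t(\theta)|+|\mathcal E_t(\theta^\star)|)$. Since $f_{H+1}=0$, the expected sum of the variances is at most
$$\mathbb E_\pi\sum_t\big[f_t^2-(P_tf_{t+1})^2\big]\le12\,\mathbb E_\pi\sum_t|f_t-P_tf_{t+1}|.$$
Moreover, $f_t-P_tf_{t+1}=g_t(\theta)+\mathcal E_t(\theta)-g_t(\theta^\star)-\mathcal E_t(\theta^\star)$. Therefore
$$\mathbb E_\pi\sum_t\zeta_t(\theta)^2\le24\sum_{\vartheta=\theta,\theta^\star}\mathbb E_\pi\sum_t\big(g_t(\vartheta)+|\mathcal E_t(\vartheta)|\big).$$
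By (5), $\mathbb E_\pi\sum_tg_t(\vartheta)\le(V_1(\vartheta)-V_1^\pi)(s_1)+\mathbb E_\pi\sum_t|\mathcal E_t(\vartheta)|$. Applying (3) finishes the proof. ∎

**Lemma 2 (Extrapolation).** *Let $\theta\in\mathcal N$ with $|\theta|\le4-8\gamma$. There is $\tilde\theta\in\mathcal N$ with*
$$|\tilde\theta|\le|\theta|+6\gamma,\qquad\|W(\tilde\theta)-(1+\gamma)W(\theta)\|_2\le1/(4K),$$
*such that, at every starting state,*
$$\gamma\big(V_1(\theta)-V_1^{\pi_\theta}\big)\le V_1(\tilde\theta)-V_1(\theta)+4H\bar{\mathcal I}.$$

*Proof.* The functions $Q_t(\theta)$ are the optimal action values for the rewards $r+\mathcal E(\theta)$, and $\pi_\theta$ is optimal for these rewards. Let $\tilde Q,\tilde V$ be the optimal values for the rewards
$$r+(1+\gamma)\mathcal E(\theta)=(1+\gamma)(r+\mathcal E(\theta))-\gamma r.$$
Since $|Q^\pi_t|\le1$ for every policy, $\|\tilde Q_t-(1+\gamma)Q_t(\theta)\|_\infty\le\gamma$. Evaluating $\pi_\theta$ under the new rewards gives
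$$\tilde V_1\ge(1+\gamma)V_1(\theta)-\gamma V_1^{\pi_\theta}.\tag{6}$$

Going backwards in $t$, let $\tilde\theta_t$ be the grid point nearest to $\mathring\theta_t(\tilde\theta_{t+1})+(1+\gamma)W_t(\theta)$. Then $Q_t(\tilde\theta)$ is within $4\bar{\mathcal I}$ of $\mathcal T_tQ_{t+1}(\tilde\theta)+(1+\gamma)\mathcal E_t(\theta)$, while $\tilde Q$ satisfies this recursion exactly. By induction and (1),
$$\|Q_t(\tilde\theta)-\tilde Q_t\|_\infty\le4(H-t+1)\bar{\mathcal I}\le\gamma .$$
Hence $|\tilde\theta_t|\le(1+\gamma)|\theta|+2\gamma\le|\theta|+6\gamma\le4$, which keeps the recursion well defined. The vector $W(\tilde\theta)-(1+\gamma)W(\theta)$ is the rounding error. The last claim follows from (6). ∎

## C HESTER

### C.1 Technical lemmas

**Lemma 3 (Martingale Bounds).** *Let $(X_i)$ be adapted, let $\mathbb E_i$ denote expectation given the past, and fix $x,z>0$. Each statement holds for all partial sums simultaneously with probability at least $1-2e^{-z}$.*

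1. *If $X_i$ is conditionally centered and $\sigma_i$-subgaussian with predictable $\sigma_i$, then $|\sum X_i|\le\frac x2\sum\sigma_i^2+z/x$.*
2. *If $|X_i|\le1/x$, then $|\sum(X_i-\mathbb E_iX_i)|\le x\sum\mathbb E_iX_i^2+z/x$.*
3. *If $0\le X_i\le b$, then $|\sum(X_i-\mathbb E_iX_i)|\le\frac12\sum\mathbb E_iX_i+2bz$.*

*Proof.* The first two follow from Ville's inequality for the usual exponential supermartingales. The second uses $e^y\le1+y+y^2$ for $y\le1$. The third is the second with $x=1/(2b)$. ∎

Let $\phi_i=(\phi_{1i},\dots,\phi_{Hi})$, and let $N_i$ be the width at the start of episode $i$.

**Lemma 4 (Projection and Potential).** *At a level $\ell\le\ell^\star$ with $|\mathcal D|\le n$, and for any reals $z_i$,*
$$\Big\|\sum_{i\in\mathcal D}w_{ti}\phi_{ti}z_i\Big\|^2_{\Sigma_t^{-1}}\le\sum_{i\in\mathcal D}w_{ti}z_i^2,\qquad\sum_{i\in\mathcal D}\frac1{w_{ti}}\le2\Lambda n,\qquad\sum_{i\in\mathcal D}N_i(\phi_i)\le\frac{4n\epsilon}{\Lambda^5}.$$

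*Proof.* The first claim is a weighted form of the projection bound of Zanette et al. (2020). To prove it, take the inner product with any $v$ such that $\|v\|_{\Sigma_t}\le1$ and apply Cauchy–Schwarz.

Let $x_{ti}=\|\phi_{ti}\|_{\Sigma_t^{-1}}$ at the start of episode $i$. By (1), $w_{ti}x_{ti}^2\le\alpha\tilde d^{1/2}\le1$. The determinant argument of Abbasi-Yadkori et al. (2011, Lemma 11) therefore gives
$$\sum_{i\in\mathcal D}w_{ti}x_{ti}^2\le2\sum_{i\in\mathcal D}\ln(1+w_{ti}x_{ti}^2)=2\ln\det(\tilde d\,\Sigma_t)\le d_t\Lambda.$$
Considering the cases $w=1$ and $w<1$ shows that $1/w\le1+wx^2/\alpha^2$ and $x\le\sqrt w\,x+wx^2/\alpha$. The first inequality gives the second claim. The second inequality and Cauchy–Schwarz give
$$\sum_{i\in\mathcal D}\|\phi_i\|_{\Sigma^{-1}}\le(n\tilde d\Lambda)^{1/2}+\frac{\tilde d\Lambda}\alpha\le2\Lambda(n\tilde d)^{1/2},\qquad\sum_{i\in\mathcal D}\sum_tx_{ti}\le\kappa\sqrt{n\Lambda}+\frac{\tilde d\Lambda}\alpha\le2\Lambda\kappa\sqrt n,$$
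where each norm is taken at the start of episode $i$. Thus $\sum_{\mathcal D}N_i(\phi_i)\le4\Lambda(n\tilde dm)^{1/2}$, and (1) applies. ∎

### C.2 Failure events and their probabilities

From now on, $\mathbb E_i$ conditions on the history before episode $i$ and on $s_{1i}$. This determines the level to which the episode is assigned, but not the pair, the coin or the trajectory. For a fixed level, define
$$\eta_{ti}(\theta)=y_{ti}(\theta)-\mathcal E_t(\theta)(s_{ti},a_{ti}),\qquad c_{ti}(v)=w_{ti}\phi_{ti}^\top v_t,$$
$$S(\theta)=\sum_{i\in\mathcal D\cup\mathcal H}\mathbb E_i\sum_t\zeta_{ti}(\theta)^2,\qquad Y_i=\min\{22H,\,2\Lambda^4N_i(\phi_i)\}.$$
For $\theta\in\mathcal N$, the noise $\eta_{ti}(\theta)$ is conditionally centered. It is the sum of a 1-subgaussian and a 4-subgaussian variable, so it is 5-subgaussian. We abbreviate $\sum_{i\in\mathcal X}\sum_t$ to $\sum_{\mathcal X,t}$.

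**Lemma 5 (Good Event).** *With probability at least $1-\delta$, the following hold at every level $\ell\le\ell^\star$, at the start of every episode $k$, for all $\theta\in\mathcal N$ and all $v$ with $\|v\|_\Sigma\le1$. Statement (G5) also holds after the last episode.*

- **(G1)** $\big|\sum_{\mathcal D,t}c_{ti}(v)\eta_{ti}(\theta)\big|\lesssim(\tilde d\Lambda)^{1/2}$.
- **(G2)** $\sum_{\mathcal H,t}c_{ti}(v)^2\lesssim1$.
- **(G3)** *Both* $\big|\sum_{\mathcal D,t}c_{ti}(v)(\eta_{ti}(\theta)-\eta_{ti}(\theta^\star))\big|$ *and* $\big|(\sum_{\mathcal D,t}-\sum_{\mathcal H,t})c_{ti}(v)\zeta_{ti}(\theta)\big|$ *are* $\lesssim\alpha^2S(\theta)/\sqrt\epsilon+\tilde d\Lambda\sqrt\epsilon$.
- **(G4)** $\sum_{\mathcal D\cup\mathcal H,t}\mathbb E_i|\phi_{ti}^\top W_t(\theta)|\lesssim\sum_{\mathcal D,t}|\phi_{ti}^\top W_t(\theta)|+H\tilde d\Lambda$.
- **(G5)** $\sum_{\mathcal D\cup\mathcal H}\mathbb E_iY_i\lesssim\sum_{\mathcal D}Y_i+H\Lambda$.
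- **(G6)** *For each* $u\in U_{\ell k}$, $\ \big|\sum_{\mathcal H,t}c_{ti}(\Sigma^{-1}u)\eta_{ti}(\theta^\star)\big|\lesssim\sqrt{L+\Lambda}\,\|u\|_{\Sigma^{-1}}$.

*Proof.* **Reduction to the grid.** We have $\tilde d^{-1}I\preceq\Sigma\preceq KI$. If $\|v\|_\Sigma\le1$, rounding $3v/4$ gives $v'\in\mathcal V$ with $\|v'\|_\Sigma\le1$ and $\|v-v'\|_\Sigma\le1/2$. So the supremum of any seminorm over the unit $\Sigma$-ball is at most twice its maximum over the points of $\mathcal V$ in that ball. It therefore suffices to prove (G1)–(G3) for $v\in\mathcal V$.

Fix $v\in\mathcal V$ and $\theta\in\mathcal N$. Replace $c_{ti}(v)$ by zero whenever $\|v\|_\Sigma>1$ at the start of episode $i$. This change is predictable. Since $\Sigma$ only grows, it does not affect the claims. We now have
$$\sum_tc_{ti}(v)^2\le\alpha^2\ \text{ for every } i,\qquad\sum_{\mathcal D,t}c_{ti}(v)^2\le\|v\|_\Sigma^2 .$$

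**(G1)–(G5).** We apply Lemma 3, with $z=\tilde d\Lambda$ unless stated otherwise.

For (G1), apply part 1 timestep by timestep with $x=\sqrt z$, revealing the coin at the start of each episode.

For (G2), let $Z_i=\sum_tc_{ti}(v)^2$. The variables $Z_i\mathbf 1\{i\in\mathcal D\}$ and $Z_i\mathbf 1\{i\in\mathcal H\}$ have the same conditional mean. Two applications of part 3 give $\sum_{\mathcal H}Z_i\lesssim\sum_{\mathcal D}Z_i+\alpha^2z\lesssim1$.

For (G3), treat the contribution of one episode as one increment. In the first sum, $\eta_{ti}(\theta)-\eta_{ti}(\theta^\star)$ is $\zeta_{ti}(\theta)$ minus its conditional mean given $(s_{ti},a_{ti})$, so the increment is centered. In the second sum it is centered because the coin is fair and independent of the trajectory. By Cauchy–Schwarz, either increment has conditional second moment at most $\alpha^2\mathbb E_i\sum_t\zeta_{ti}(\theta)^2$ and absolute value at most $24\alpha\sqrt H\le\sqrt\epsilon$. Apply part 2 with $x=\epsilon^{-1/2}$.

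For (G4), apply part 3 to $\mathbf 1\{i\in\mathcal D\}\sum_t|\phi_{ti}^\top W_t(\theta)|\le11H$. For (G5), apply it to $\mathbf 1\{i\in\mathcal D\}Y_i$ with $z=\Lambda$. In both cases the coin halves the conditional mean.

A union bound over levels, $\mathcal N$ and $\mathcal V$ bounds the total failure probability by $\delta/2$.

**(G6).** Only fine levels matter. Condition on the starting states, and generate the run from independent seeds. Each episode has a seed for the coin and one for drawing the pair. It also has a separate seed for each level and each role (design or held-out), which drives its rewards and transitions if it receives that level and role.

Fix $\ell$, and condition on all seeds except the held-out seeds of level $\ell$. The held-out trajectories of level $\ell$ enter only its directional scores. These scores influence neither the lower levels nor steps 1–3 of level $\ell$.

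By induction on $k$, the following are therefore deterministic under the conditioning: the episodes that reach level $\ell$, its index sets $\mathcal D$ and $\mathcal H$, its matrices $\Sigma$, the lists $U_{\ell k}$, and the policies played at this level. The held-out trajectories are then independent runs of fixed policies.

For each $k$ and $u\in U_{\ell k}$, apply part 1 of Lemma 3 with $v=\Sigma^{-1}u/\|u\|_{\Sigma^{-1}}$, $z=L+\Lambda$ and $x=\sqrt z$. This gives
$$\Big|\sum_{\mathcal H,t}c_{ti}(v)\eta_{ti}(\theta^\star)\Big|\lesssim\sqrt z\,\Big(1+\sum_{\mathcal H,t}c_{ti}(v)^2\Big).$$
The total failure probability is at most $2JK(1+2M\ln|\mathcal N|)e^{-L-\Lambda}\le\delta/2$. Combining with (G2) proves (G6). ∎

Obliviousness is used only for (G6), which is vacuous when $A=\infty$. The rest of Appendix C takes place on the event of Lemma 5.

### C.3 Accuracy of the estimates

Call level $\ell$ *localized* if, for every episode $i$ that reaches it and every $\theta\in\Theta_{\ell i}$,
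$$(V_1(\theta)-V_1^\star)(s_{1i})\le6\Lambda\epsilon_\ell\qquad\text{and}\qquad(V_1^\star-V_1^{\pi_\theta})(s_{1i})\le6\Lambda\epsilon_\ell .$$
Level 1 is localized, since the left sides are at most 5 and 2.

**Lemma 6 (Accuracy).** *Suppose that level $\ell\le\ell^\star$ is localized, and that episode $k$ reaches it with $|\mathcal D|+|\mathcal H|\le n$. Then:*

- **(a)** $|u^\top(W^{\mathcal D}(\theta)-W(\theta))|\le\Lambda\bar N(u)$ *for all $\theta\in\mathcal N$ and all $u$.*
- **(b)** $|u^\top(W^{\mathcal D}(\theta)-W^{\mathcal D}(\theta^\star)-W(\theta))|\le\Lambda^2N(u)$ *for all $\theta\in\Theta_{\ell k}$ and all $u$.*
- **(c)** $|u^\top(W^{\mathcal H}(\theta)-W(\theta))|\le\Lambda^2N(u)$ *for all $\theta\in\Theta_{\ell k}$ and all $u\in U_{\ell k}$.*

*Proof.* By (3),
$$W_t^{\mathcal D}(\theta)-W_t(\theta)=\Sigma_t^{-1}\Big[-\tilde d^{-1}W_t(\theta)+\sum_{\mathcal D}w_{ti}\phi_{ti}\Delta_t(\theta)(s_{ti},a_{ti})+\sum_{\mathcal D}w_{ti}\phi_{ti}\eta_{ti}(\theta)\Big].\tag{7}$$
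Take the inner product with $u$. The first term contributes at most $11\|u\|_{\Sigma^{-1}}$. The second contributes at most $\rho\sum_t\|u_t\|_{\Sigma_t^{-1}}$, by Lemma 4 and (1). The third is $\lesssim(\tilde d\Lambda)^{1/2}\|u\|_{\Sigma^{-1}}$ by (G1). This proves (a).

At a coarse level, (b) follows from (a) applied to $\theta$ and $\theta^\star$, and (c) is vacuous. So let the level be fine, and fix $\theta\in\Theta_{\ell k}$.

**Bounding $S(\theta)$.** The current global score of $\theta$ is at most 4. With (a), this gives $|u^\top W(\theta)|\le5\Lambda^2\bar N(u)$ for every $u$. Choose
$$u_t=\sum_{i\in\mathcal D}\mathrm{sign}(\phi_{ti}^\top W_t(\theta))\,\phi_{ti}.$$
By Lemma 4, $\|u_t\|^2_{\Sigma_t^{-1}}\le\sum_{\mathcal D}1/w_{ti}\le2\Lambda n$. Since $H\le m$ and $H\le\kappa$,
$$\bar N(u)\le\sqrt{2\Lambda n}\,\big((\tilde dH)^{1/2}+\rho H\big)\le2(2\Lambda n\tilde dm)^{1/2}.$$
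By (1), it follows that $\sum_{\mathcal D,t}|\phi_{ti}^\top W_t(\theta)|\le n\epsilon$. The left side of (G4) is then $\lesssim n\epsilon$.

Let $i\in\mathcal D\cup\mathcal H$. We have $\theta\in\Theta_{\ell i}$ by (2), and every policy that could be drawn in episode $i$ is greedy for a member of $\Theta_{\ell i}$. Localization and (4) thus bound the value term of Lemma 1 by a constant times $\Lambda\epsilon$. Averaging that lemma over the drawn pair and summing over $i$ gives
$$S(\theta)\lesssim\Lambda n\epsilon .$$
The right side of (G3) is therefore $\lesssim\Lambda\tilde d\sqrt\epsilon\le\Lambda\sqrt m$.

**Proof of (b).** Subtract (7) for $\theta^\star$ from (7) for $\theta$. Bound the first two terms as before, and the noise by the first part of (G3). The result is $\lesssim\Lambda N(u)$.

**Proof of (c).** Write $W^{\mathcal H}(\theta)-W(\theta)$ as
$$\big[(W^{\mathcal H}-W^{\mathcal D})(\theta)-(W^{\mathcal H}-W^{\mathcal D})(\theta^\star)\big]+\big[W^{\mathcal D}(\theta)-W^{\mathcal D}(\theta^\star)-W(\theta)\big]+W^{\mathcal H}(\theta^\star).$$
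Along $u$, the first bracket is $\lesssim\Lambda N(u)$ by the second part of (G3). The second bracket was just bounded in the same way.

In the last term, $y_{ti}(\theta^\star)=\Delta_t(\theta^\star)(s_{ti},a_{ti})+\eta_{ti}(\theta^\star)$. The noise contributes $\lesssim\sqrt\Lambda\,N(u)$ by (G6). For the misspecification, use Cauchy–Schwarz and apply (G2) to vectors supported on one timestep. Its contribution is at most
$$\bar{\mathcal I}\sqrt n\sum_t\Big(\sum_{i\in\mathcal H}c_{ti}(\Sigma^{-1}u)^2\Big)^{1/2}\lesssim\rho\sum_t\|u_t\|_{\Sigma_t^{-1}}\le N(u).$$
Adding these bounds proves (c). ∎

### C.4 Number of exploratory episodes

**Lemma 7.** *If level $\ell\le\ell^\star$ is localized, fewer than $n_\ell$ episodes are assigned to it.*

*Proof.* Suppose not, and let $i$ be one of the first $n$ episodes assigned to it. Lemma 6 applies at the start of episode $i$. Let $\mathcal P$ be the set of pairs left after step 2.

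For $(\theta,\theta')\in\mathcal P$, apply (5) to both parameters with the policy $\pi_\theta$. Along this policy $g_t(\theta)=0$, while $g_t(\theta')\ge0$. Hence
$$\epsilon<\mathbb E_{\pi_\theta}\big[\phi_i^\top(W(\theta)-W(\theta'))\big]+2H\bar{\mathcal I}.\tag{8}$$
The integrand is always at most $22H$. If $\phi_i$ does not separate the pair, Lemma 6(b) bounds it by $(\Lambda^4+2\Lambda^2)N_i(\phi_i)$, so it is at most $Y_i$.

We next bound the probability that $\phi_i$ separates the sampled pair. It is zero at a coarse level. At a fine level, let $\mathbb P_{\rm unif}$ be the law of the trajectory from $s_{1i}$ under uniformly random actions. Every policy has trajectory law at most $A^H\mathbb P_{\rm unif}$. The probability is therefore at most
$$\frac{A^H}{|\mathcal P|}\sum_{(\theta,\theta')\in\mathcal P}\mathbb P_{\rm unif}\big(\phi_i\text{ separates }(\theta,\theta')\big)=A^H\,\mathbb E_{\rm unif}\frac{\#\{\text{pairs of }\mathcal P\text{ separated by }\phi_i\}}{|\mathcal P|}\le\frac{A^H}M .$$
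The last inequality is the stopping rule of step 2.

Both $22HA^H/M$ and $2H\bar{\mathcal I}$ are at most $\epsilon/4$. Averaging (8) over $\mathcal P$ thus gives $\mathbb E_iY_i\ge\epsilon/2$. Sum over the $n$ episodes and apply (G5), Lemma 4 and (1):
$$n\epsilon\lesssim\Lambda^4\sum_{i\in\mathcal D}N_i(\phi_i)+H\Lambda\lesssim n\epsilon/\Lambda .$$
This is a contradiction. ∎

### C.5 Quality of the surviving policies

**Lemma 8.** *Suppose that levels $1,\dots,\ell$ are localized, where $\ell\le\ell^\star$, and that episode $k$ passes level $\ell$. Then $\theta^\star\in\Theta^+_{\ell k}$, and every $\theta\in\Theta^+_{\ell k}$ satisfies*
$$|V_1(\theta)-V_1^\star|(s_{1k})\le2\epsilon_\ell,\qquad(V_1^\star-V_1^{\pi_\theta})(s_{1k})\le3\Lambda\epsilon_\ell .$$

*Proof.* By Lemma 7, Lemma 6 applies at levels $1,\dots,\ell$ in every episode that reaches them.

Let $f$ be a score recorded at level $j\le\ell$ in an episode $i\le k$. Replacing the estimated residual in its definition by a vector $x$ defines a seminorm $p_f(x)$, and $p_f(x)\le\sqrt K\|x\|_2/\Lambda^2$. Parts (a) and (c) of Lemma 6 give
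$$|f(\vartheta)-p_f(W(\vartheta))|\le\gamma.\tag{9}$$
For a global score this holds for all $\vartheta\in\mathcal N$. For a directional score it holds on $\Theta_{ji}$, and hence on $\Theta_{jk}$.

**Feasibility of $\theta^\star$.** We have $|\theta^\star|\le2$ and $W(\theta^\star)=0$, so its global scores at levels $\le\ell$ are at most $\gamma$. Suppose that its directional scores at levels below $j$ are at most $\gamma$. Then $\theta^\star\in\Theta_{jk}$, and (9) gives the same bound at level $j$. By induction, $\theta^\star\in\Theta^+_{\ell k}$.

**Feasibility of the extrapolation.** Fix $\theta\in\Theta^+_{\ell k}$ and take $\tilde\theta$ from Lemma 2, so that $|\tilde\theta|\le b_\ell$. By (2), inequality (9) applies to $\theta$ for every score $f$ of a level $\le\ell$. Whenever it also applies to $\tilde\theta$,
$$f(\tilde\theta)\le(1+\gamma)p_f(W(\theta))+2\gamma\le(1+\gamma)(b_{\ell+1}+\gamma)+2\gamma\le b_\ell .$$
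Since $b_\ell\le b_j$, the same induction on $j$ shows that $\tilde\theta\in\Theta_{\ell k}$ and that all its scores at levels $\le\ell$ are at most $b_\ell$.

**Comparison of values.** Each $\vartheta\in\{\theta^\star,\theta,\tilde\theta\}$ lies in $\Theta_{\ell k}$. By (9), it satisfies $|u^\top W(\vartheta)|\le5\Lambda^3N(u)$ for all $u\in U_{\ell k}$. For any two of these parameters, Lemma 6(b) then gives
$$u^\top\big(W^{\mathcal D}(\vartheta)-W^{\mathcal D}(\vartheta')\big)\le(10\Lambda^3+2\Lambda^2)N(u)\le\Lambda^4N(u).$$
So no direction in $U_{\ell k}$ separates them. Since the episode passed the level, $U_{\ell k}$ separates every pair in $\Theta_{\ell k}$ whose value gap at $s_{1k}$ exceeds $\epsilon_\ell$. The three values are therefore within $\epsilon_\ell$ of each other.

The first claim follows from (4). For the second, Lemma 2 gives
$$(V_1(\theta)-V_1^{\pi_\theta})(s_{1k})\le\Lambda(\epsilon_\ell+4H\bar{\mathcal I})\le2\Lambda\epsilon_\ell,$$
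and we add the first claim. ∎

### C.6 Regret bound

*Proof of Theorem 1.* Level 1 is localized. If levels $1,\dots,\ell$ are localized and $\ell<\ell^\star$, then Lemma 8 and (2) show that level $\ell+1$ is localized. Hence all levels up to $\ell^\star$ are localized.

By Lemma 7, the episodes assigned to a level $\ell\le\ell^\star$ have total regret at most $6\Lambda\epsilon_\ell\min\{n_\ell,K\}$. Use $\min\{x,K\}\le\sqrt{xK}$ together with the two bounds $m_\ell\le\tilde d$ and $m_\ell\le2L+\tilde d^2\epsilon_\ell$. This gives
$$\epsilon_\ell\min\{n_\ell,K\}\le\min\big\{\Lambda^6\tilde d\sqrt K,\ \ \Lambda^6(2\tilde dLK)^{1/2}+\Lambda^{12}\tilde d^3\big\}.$$

Every other episode $k$ passes level $\ell^\star$. The set $\Theta^+_{\ell^\star k}$ is nonempty by Lemma 8, and by (2) the parameter played belongs to it. The regret of such an episode is at most $3\Lambda\epsilon_{\ell^\star}$. By the maximality of $\ell^\star$,
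$$K\epsilon_{\ell^\star}\le1+2\Lambda^6\kappa\bar{\mathcal I}K=1+2\Lambda^6\kappa(7\mathcal IK+1).$$
Adding the contributions, and using $J\le\Lambda$, $\kappa\le\tilde d$ and $L\le3H\ln A$, proves the bound. When $A=\infty$, (G6) is not needed, so the argument also covers adaptive starting states. ∎

## D Lower Bounds

Both constructions embed the following game, which we analyze by Assouad's method. Fix integers $B,q,T\ge1$ and signs $\sigma\in\{\pm1\}^{T\times B\times q}$, and put $\mu=\frac12\sqrt{B/K}$. Each of the $K$ episodes has $T$ rounds. In round $t$, the learner sees a fresh uniform context $b\in[B]$, chooses $x\in\{\pm1\}^q$, and receives $\mu\sum_j\sigma_{tbj}x_j$ plus standard Gaussian noise.

**Lemma 9.** *Every learner has expected regret at least $Tq\sqrt{BK}/4$ for some $\sigma$.*

*Proof.* Flipping $\sigma_{tbj}$ changes the mean reward by $2\mu$ in $K/B$ rounds on average. The KL divergence between the two laws of the interaction is $2\mu^2K/B=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

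View the learner as choosing, just before each round, an action for every possible context. For uniformly random $\sigma$, coordinate $j$ of its choice for context $b$ in round $t$ differs from $\sigma_{tbj}$ with probability at least $1/4$. Such an error costs $2\mu/B$ in expectation. Summing over episodes, $t$, $b$ and $j$ gives $KTq\mu/2$. ∎

In both constructions the features have unit norm, and their second moment is $I/d_t$ under the uniform distribution on state-action pairs. Thus $\|\theta_t\|_2^2=d_t\,\mathbb E(\phi_t^\top\theta_t)^2\le d_t$ on $\mathcal B_t$, as Assumption 1 requires.

*Proof of Theorem 2.* Take $T=H$ and $B=\lfloor(d-1)/q\rfloor$, so that $d/2\le Bq\le d-1$. The state is the context $b$, redrawn uniformly at every timestep, and the $2^q\le A$ actions are the vectors $x$. Use the features
$$\phi_t(b,x)=\big(\sqrt B\,e_b\otimes x,\ 1\big)\big/\sqrt{Bq+1}.$$
Every Bellman backup is the linear reward plus a constant, so $\mathcal I=0$. Also $|Q_t^\pi|\le Hq\mu\le1$. Lemma 9 gives regret at least $Hq\sqrt{BK}/4\ge H\sqrt{dqK}/6$. ∎

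*Proof of Proposition 1.* Take $T=1$ and $B=\lfloor d/(q+1)\rfloor$, so that $d/4\le Bq\le d$. The starting state is a uniform context $b$. At timestep $t\le q$, the state is $(b,x_1,\dots,x_{t-1})$, the action is $x_t\in\{\pm1\}$, and
$$\phi_t=e_b\otimes(1,x_1,\dots,x_t)\big/\sqrt{t+1}.$$
The reward of the game is paid at timestep $q$, and all other rewards are zero. Any later timestep has a single state and the constant feature 1.

For each $b$, maximizing an affine function of $(x_1,\dots,x_{t+1})$ over $x_{t+1}$ leaves an affine function of $(x_1,\dots,x_t)$. Hence $\mathcal I=0$. Also $|Q_t^\pi|\le q\mu\le1$. Lemma 9 gives regret at least $q\sqrt{BK}/4\ge\sqrt{dqK}/8$. ∎
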